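# Rapid Mixing Breaks the Curse of Dimensionality: Diffusion Models Learn Every Smooth Log-Sobolev Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models learn mixtures of low-rank Gaussians from few samples. For components of general shape, the usual bounds are exponential in the intrinsic dimension $d$. We show that this curse disappears under the two standard assumptions of Langevin sampling: a Lipschitz score and a log-Sobolev inequality. For every $m$, minimizing the diffusion loss over a suitable finite family, with $(2dm)^{O(m)}$ samples, gives KL error $O(de^{-mt}/m^2)$ at noise variance $t$. Thus $\exp(O(\log^2 d))$ samples suffice at any fixed noise level, and $\exp(O(\sqrt d\log d))$ samples suffice for the data distribution itself in total variation. The exponents for total variation, Wasserstein and noisy-score estimation match lower bounds known for nearly Gaussian distributions. The results extend to mixtures on arbitrary unknown subspaces, with no dependence on the ambient dimension. The total variation bounds also hold when the score is merely close in $L^2$ to a Lipschitz gradient field, which covers noisy nonlinear manifolds of large reach. The proofs use Langevin dynamics to compress a distribution. Our results concern sample complexity, and we do not claim efficient training.

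## 1 Introduction

Diffusion models generate new data by learning to remove Gaussian noise. A common explanation for their success is that data have low intrinsic dimension. Wang et al. [WZZ+24] made this precise for mixtures of low-rank Gaussians. For orthogonal subspaces and a hard-max denoiser, they showed that training amounts to subspace clustering, so the sample complexity is linear in the subspace dimension $d$.

For components of general shape, low dimension only relocates the problem. The guarantees for subspaces, unions of subspaces and manifolds are exponential in $d$ [CHZW23, WC26, TY24, ADR24]. Smoothness does not help by itself: subgaussian distributions with Lipschitz scores can require $e^{\Omega(d)}$ samples [Bal26].

Sampling theory faces a similar obstacle and has a standard remedy. If a distribution with Lipschitz score satisfies a log-Sobolev inequality, then Langevin dynamics samples it in polynomial time [VW19]. No convexity or parametric form is needed. This suggests a question:

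> *Do the conditions that make a distribution easy to sample also make it learnable?*

### 1.1 Our Contributions

We answer this question affirmatively.

- **Optimal exponents.** Smooth log-Sobolev distributions have small metric entropy (Theorem 1). A minimizer of the diffusion loss learns them at the rates that are already optimal for strongly log-concave distributions (Corollary 1). Previously these rates required a covariance bound for every posterior at every noise level [Bal26].
- **Arbitrary subspaces.** For $K$ such components on unknown subspaces, the sample complexity is nearly linear in $K$ and independent of the ambient dimension (Theorem 2). No separation or minimum weight is needed.
- **Nonlinear manifolds.** Smoothness is needed only in an $L^2$ sense (Theorem 3 and Corollary 2). The main tool is a decomposition of an arbitrary measure into log-Sobolev pieces, at a cost bounded by its relative Fisher information (Lemma 3).

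### 1.2 Notation and Organization

**Notation.** We write $\gamma_t=\mathcal N(0,tI)$ and $\mu_t=\mu*\gamma_t$, and identify laws with their densities. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$, with the Frobenius norm used for Jacobians. The $L^2$ norm of a random vector is $\|\cdot\|_2$. The relative Fisher information is $\mathrm{FI}(\nu\|\mu)=\|\nabla\log(\nu/\mu)\|_\nu^2$.

A law $\mu$ satisfies $\mathrm{LSI}(A)$ if $\mathrm{Ent}_\mu(g^2)\le 2A\|\nabla g\|_\mu^2$ for all smooth bounded Lipschitz $g$. This gives $\mathrm{KL}(\nu\|\mu)\le\frac A2\mathrm{FI}(\nu\|\mu)$.

The letter $c$ denotes absolute constants. The letter $C$ denotes constants that depend only on the smoothness parameter $\beta\ge1$ of Definition 1. Both may change between occurrences. We set $L=2\beta$ and $t_\star=1/L$.

**Organization.** Section 2 gives the setup, Section 3 the results, Section 4 related work, and Section 5 open problems. Proofs are in the appendices.

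## 2 Problem Setup

### 2.1 Preliminaries on Score-Based Diffusion Models

The forward process is $x_t=x_0+\sqrt t\,\xi$, where $\xi$ is standard Gaussian. If $x_0\sim q$, Tweedie's formula gives the optimal denoiser
$$x_q(y,t)=\mathbb E[x_0\mid x_t=y]=y+t\nabla\log q_t(y).$$
The reverse process driven by $x_q$ has marginals $q_t$.

Fix an early stopping time $\delta\in(0,t_\star]$ and an integer $m\ge1$. The training loss is
$$\ell(q)=\frac1N\sum_{i=1}^N\int_\delta^\infty\frac{w_t}{2t^2}\,\mathbb E_\xi\big\|x_q(x^{(i)}+\sqrt t\,\xi,t)-x^{(i)}\big\|^2dt,\qquad w_t=e^{m\min\{t,t_\star\}}.\tag{1}$$

### 2.2 Mixtures of Low-Dimensional Log-Sobolev Distributions

**Definition 1.** For $0\le\eta\le1$, let $\mathcal C(\eta)$ consist of the positive, locally Lipschitz probability densities $\mu$ on $\mathbb R^d$ such that:

1. $\mu$ satisfies $\mathrm{LSI}(1)$, and $\|\mathbb E_\mu x\|^2\le\beta d$.
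2. Some $V\in C^2(\mathbb R^d)$ with $\|\nabla^2V\|_{\rm op}\le\beta$ satisfies $\|\nabla\log\mu+\nabla V\|_\mu\le\eta$.

Write $\mathcal C=\mathcal C(0)$. Its members are the smooth log-Sobolev laws $\mu\propto e^{-V}$.

**Assumption 1.** The samples are independent draws from $p=\sum_{k=1}^K\alpha_k^\star\,(U_k^\star)_\#\mu_k^\star$. Each $U_k^\star\in\mathbb R^{n\times d}$ has orthonormal columns, and each $\mu_k^\star$ belongs to $\mathcal C(\eta)$. The weights, subspaces and components are unknown.

**Remarks.**

- The constant $1$ in $\mathrm{LSI}(1)$ is a choice of units, so $\beta$ is the usual condition number.
- Standard Gaussian components give the noiseless model analyzed in [WZZ+24], here without orthogonality. The mixture itself need not satisfy a log-Sobolev inequality.

### 2.3 Denoiser Parameterization

As in [WZZ+24], the denoiser is the posterior mean of a candidate mixture. Let $\mathcal Q$ be a finite set of laws on $\mathbb R^d$. We use $2N$ samples, of which $N$ enter (1). For each $d$-tuple of the other $N$ samples, fix an $n\times d$ matrix with orthonormal columns whose range contains the tuple.

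Let $\mathcal H(\mathcal Q)$ consist of the mixtures $\sum_{k=1}^K\alpha_k(U_k)_\#\nu_k$ in which $U_k$ is one of these matrices, $\nu_k\in\mathcal Q$, and $\alpha_k$ is a multiple of $1/N$. The main task is to show that a small $\mathcal Q$ suffices.

## 3 Sample Complexity Analysis

### 3.1 A Warm-Up Study: Describing a Single Component

**Theorem 1.** For all $d,m\ge1$ there is a set $\mathcal Q_m\subset\mathcal C$ with $\log|\mathcal Q_m|\le(2dm)^{Cm}$ and the following property. For every $\mu\in\mathcal C$, some $\mu'\in\mathcal Q_m$ satisfies
$$\mathrm{FI}(\mu_t\|\mu'_t)\le C\,\frac dm\,e^{-2mt}\qquad\text{for all }t\in[0,t_\star].$$

The proof is in Appendices B.1–B.4. Under a *known* log-Sobolev measure, a Lipschitz vector field has a short description. The difficulty is that the score of $\mu$ must be described under $\mu$ itself, which is unknown.

We therefore start from a known member of the class and run Langevin dynamics toward $\mu$. At each step we describe the drift only under the current law. A bounded amount of time reduces the distance to $\mu$ by a fixed factor. Running longer could make the log-Sobolev constant of the current law too large. Instead we restart from a nearby member of the class, which resets that constant.

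### 3.2 Learning a Mixture

**Theorem 2.** Suppose Assumption 1 holds with $\eta=0$, and
$$N\ge K\delta^{-2}\log(2K/\delta)\,(2dm)^{Cm}.$$
Then any minimizer $\hat p$ of (1) over $\mathcal H(\mathcal Q_m)$ satisfies
$$\mathbb E\int_\delta^\infty w_t\,\mathrm{FI}(p_t\|\hat p_t)\,dt\le\frac{Cd}{m^2}.$$
In particular, $\mathbb E\,\mathrm{KL}(p_t\|\hat p_t)\le Cd\,e^{-mt}/m^2$ for all $t\in[\delta,t_\star]$.

**Corollary 1.** Let $K=1$, $n=d$, $p\in\mathcal C$ and $\delta=t_\star/(2m)$. With $N\ge(2dm)^{Cm}$, the same estimator satisfies, for all $t\in[0,t_\star]$,
$$\mathbb E\,\mathrm{FI}(p_t\|\hat p_t)\le\frac{Cd}{m}e^{-mt},\qquad \mathbb E\,\mathrm{KL}(p\|\hat p)\le\frac{Cd}{m^2},\qquad \mathbb E\,W_2^2(p,\hat p)\le\frac{Cd}{m^3}.$$

Both results are proved in Appendix B.5. For fixed $\beta\ge4$ and large $d$, they determine the minimax sample size $N^\star$ over $\mathcal C$ up to the constant in the exponent.

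| Task | $\log N^\star$ |
|---|---|
| $W_2^2\le d/m^3$, for $C\le m\le d^{0.99}$ | $\Theta(m\log d)$ |
| Score at noise $t\in[d^{-0.99},t_\star]$, total squared error $1$ | $\Theta(t^{-1}\log^2d)$ |
| Constant total variation error, without added noise | $\Theta(\sqrt d\log d)$ |

The lower bounds in this table are those of [Bal26, Theorems 4, 6 and 1]. They are proved for centered laws with $\frac12I\preceq-\nabla^2\log p\preceq2I$, which belong to $\mathcal C$ after rescaling. In this sense, replacing strong convexity by rapid mixing has no statistical cost.

### 3.3 Approximately Lipschitz Scores and Nonlinear Manifolds

A distribution near a curved manifold usually has an irregular score far from the data. The next theorem allows this.

**Theorem 3.** Let $0<\varepsilon<1/2$, $\eta\le(\varepsilon/d)^C$ and $m\ge C\log(d/\varepsilon)$. Put $\Delta_t=\varepsilon+\sqrt d\,e^{-mt}/m$.

(i) There is $\mathcal Q\subset\mathcal C(\eta)$ with $\log|\mathcal Q|\le(2dm)^{Cm}$ such that every $\mu\in\mathcal C(\eta)$ has some $\mu'\in\mathcal Q$ with $\mathrm{TV}(\mu_t,\mu_t')\le C\Delta_t$ for all $t\in[0,t_\star]$.

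(ii) Suppose Assumption 1 holds and $N\ge K\log(2K)(2dm)^{Cm}$. For each $t\in[0,t_\star]$, minimum-distance selection from $\mathcal H(\mathcal Q)$ gives $\mathbb E\,\mathrm{TV}(p_t,\hat p_t)\le C\Delta_t$.

**Corollary 2.** Fix $\sigma\in(0,1]$. Let $M\subset\mathbb R^d$ be an unknown compact set with reach at least $8\sigma\sqrt d$. Suppose that
$$\mu(x)\propto\exp\big(-\mathrm{dist}(x,M)^2/2\sigma^2\big)$$
is centered and satisfies $\mathrm{LSI}(1)$. For any fixed total variation error and large $d$, the law $\mu$ can be learned from $\exp(O(\sqrt d\log d))$ samples. For fixed $t>0$, the law $\mu_t$ can be learned from $\exp(O(\log^2d))$ samples.

The proofs are in Appendices B.6–B.8. The reach condition says that the noise is shorter than the reach. No parameterization of $M$ is assumed, and its dimension may be proportional to $d$.

## 4 Discussion on Related Results

**Low-dimensional distributions.** The bound of [WZZ+24] is linear in $d$ because each component has a known shape. Wu and Cai [WC26] allow all subgaussian shapes on a union of subspaces and use $\tilde O(\varepsilon^{-\max\{d,2\}})$ samples for $W_1$ error $\varepsilon$. Our class is nonparametric, yet its cost is subexponential. Gatmiry, Kelner and Lee [GKL24] give quasi-polynomial algorithms when the support has a small covering number, which we do not assume.

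**Nonparametric classes in high dimension.** The closest work is by Baliga [Bal26], who identified the rates $d/m$, $d/m^2$ and $d/m^3$. That paper assumes smoothness together with $\mathrm{Cov}(x_0\mid x_t=y)\preceq O(1)I$ for *all* $t$ and $y$. It shows that low-order moments then determine the law, and it gives explicit algorithms. Related polynomial approximation results appear in [BK25, CGMV26].

Those assumptions make the probability flow a Lipschitz map, so they imply ours after translation and scaling. The converse fails even on the line. The potential $V(x)=x^2(2+\sin\log(1+x^2))$ has bounded $V''$ and $V'(x)/x>1$, so it satisfies a log-Sobolev inequality by the criterion of [BG99]. But $V''<-1$ on arbitrarily long intervals, which makes the posterior variances at $t=1$ unbounded. Our proofs place no condition on posteriors at large noise and do not use moments to identify the law.

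**Isoperimetry and score matching.** Koehler, Heckett and Risteski [KHR23] bound the error of score matching by the log-Sobolev constant times a complexity measure of a chosen model class. Theorem 1 shows that, under smoothness, the log-Sobolev inequality itself supplies a model class of small complexity.

**Origins of the tools.** Counting low eigenvalues by hypercontractivity is classical; see [Mil18]. Our repeated halving follows the pattern of squeezing arguments for attractors [Lad82]. The Wasserstein contraction in Appendix B.4 combines ideas from [OV00, BGL01]. Starting Langevin dynamics at a typical point to tolerate $L^2$ score errors appears in [KV24]. Lemma 3 is in the spirit of the decompositions of Austin [Aus18] and Eldan [Eld20], and it uses a functional studied by Rothaus [Rot81].

## 5 Conclusion & Future Directions

A Lipschitz score and a log-Sobolev inequality remove the exponential dependence on dimension from distribution learning. Three limitations remain. The family $\mathcal Q_m$ is not explicit, and we give no efficient way to minimize (1). Our constant $C$ grows at least exponentially with $\beta$. Finally, we do not know whether a Poincaré inequality would suffice.

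## A Proofs in Section 2

The standard facts (F1)–(F7) used below are stated in Appendix C.

For each $\mu\in\mathcal C(\eta)$, fix a potential $V$ as in Definition 1. For $t\in[0,t_\star]$, put
$$s_t=\nabla\log\mu_t,\qquad b_t=\nabla\log(e^{-V}*\gamma_t).$$
The convolution is finite because $\beta t\le1/2$. When $\eta=0$, we have $b_t=s_t$. For $u<t$, define the Markov kernel
$$P_{t,u}(y,dx)\propto(e^{-V}*\gamma_u)(x)\,e^{-\|x-y\|^2/2(t-u)}\,dx.$$
By Doob's transform, these are the transition kernels of the reverse process
$$Y_t=Y_{t_\star}+\int_t^{t_\star}b_u(Y_u)\,du+B_{t_\star-t}.\tag{2}$$

**Lemma 1.** For $0\le t\le t_\star$ and $0\le u<t$:

(a) The field $b_t$ is $L$-Lipschitz, and $b_t=P_{t,u}b_u$.

(b) We have $\|b_t(y)\|+\|s_{t_\star}(y)\|\le C(\sqrt d+\|y\|)$ and $\|b_t(y)-b_0(y)\|\le C\sqrt t\,(\sqrt d+\|y\|)$.

(c) We have $\|s_t-b_t\|_{\mu_t}\le2\eta$.

(d) Let $h=t-u\le1/(2L)$, and let $F$ be $H$-Lipschitz. Then $P_{t,u}F$ is smooth and $2H$-Lipschitz, and $\|\nabla P_{t,u}F\|^2\le\frac2hP_{t,u}\|F\|^2$ pointwise.

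*Proof.* (a) The potential of $P_{t,0}(y,\cdot)$ has Hessian between $(1/t-\beta)I$ and $(1/t+\beta)I$. By (F1), its covariance $\Sigma$ lies between $\frac{t}{1+\beta t}I$ and $\frac{t}{1-\beta t}I$. Hence $\nabla b_t=\Sigma/t^2-I/t$ lies between $-\beta I$ and $2\beta I$. The identity holds because gradients commute with convolution.

(b) Integration by parts gives $\|\nabla V\|_\mu^2\le\eta\|\nabla V\|_\mu+\beta d$. Since $\mathbb E_\mu\|x\|^2\le Cd$, it follows that $\|b_0(0)\|\le C\sqrt d$. The mean of $P_{t,0}(y,\cdot)$ is $y+tb_t(y)$, so (a) gives
$$\|b_t(y)-b_0(y)\|\le\beta\big(t\|b_t(y)\|+\sqrt{2td}\big).$$
Both bounds on $b_t$ follow, as $\beta t\le1/2$.

For the true score, apply Jensen's inequality to both sides of
$$\mathbb E\big[e^{\|x_0-y\|^2/2t}\mid x_t=y\big]=1\big/\mathbb E_\mu e^{-\|x-y\|^2/2t}.$$
This gives $\mathbb E[\|x_0-y\|^2\mid x_t=y]\le\mathbb E_\mu\|x-y\|^2$. Now use Tweedie's formula.

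(c) Let $\mu^y$ be the true posterior. Its Fisher information relative to $P_{t,0}(y,\cdot)$ is $\|s_0-b_0\|^2_{\mu^y}$. The latter law satisfies $\mathrm{LSI}(2t)$. By (F1), the two means therefore differ by at most $2t\|s_0-b_0\|_{\mu^y}$. Their difference is $t(s_t-b_t)(y)$. Square and average over $y$.

(d) By (a) and (F1), $P_{t,u}(y,\cdot)$ has Poincaré constant at most $2h$. Moreover, $\nabla P_{t,u}F(y)=\mathrm{Cov}(F(x),x)/h$ under this law. Both bounds follow from Cauchy–Schwarz. ∎

## B Proofs in Section 3

In the covering arguments we may assume $m\ge32$. Put
$$\epsilon_m=2^{-m}\sqrt{d/m}.$$
Call a number *moderate* if it is at most $\exp((2dm)^{Cm})$. A product of $(2dm)^{Cm}$ moderate numbers is moderate.

### B.1 Covering Sobolev Balls

**Lemma 2.** Let $A,H,\lambda\ge1$, and let $\nu$ satisfy $\mathrm{LSI}(A)$ on $\mathbb R^d$. Consider the $H$-Lipschitz $C^1$ maps $G:\mathbb R^d\to\mathbb R^d$ with $\|G\|_\nu^2+\|\nabla G\|_\nu^2\le\lambda$. They can be split into at most
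$$\exp\big((2d\log(3AdH))^{cA\lambda}\big)$$
sets of $L^2(\nu)$-diameter at most $1$.

*Proof.* It suffices to bound the size of a finite family with pairwise distances greater than $1/2$. Convolve $\nu$ with a sufficiently narrow Gaussian. The family stays separated, and the hypotheses hold with $2A$ and $2\lambda$. We may thus assume that $\nu$ has a smooth positive density.

Let $\mathcal L$ be the Langevin generator of $\nu$. Let $\Pi$ be the spectral projection of $-\mathcal L$ onto $[0,\Lambda]$, where $\Lambda=800\lambda$. Then $\|G-\Pi G\|_\nu^2\le2\lambda/\Lambda=1/400$.

Cut the ball of radius $cAdH$ about the mean of $\nu$ into cells of diameter $1/(40H)$, and add its complement as one more cell. The number $R$ of cells satisfies $\log R\le cd\log(3AdH)$. Let $\mathsf E$ be conditional expectation given the cell. The fourth-moment bound in (F1) controls the outer cell, so $\|G-\mathsf EG\|_\nu\le1/20$. Hence the vectors $\Pi\mathsf EG$ are $3/10$-separated.

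Put $r=2+2\log R$ and $e^s=(r-1)^A$. By hypercontractivity (F3), every cell $S$ satisfies
$$\|\Pi\mathbf 1_S\|_\nu\le e^{s\Lambda}\|e^{s\mathcal L}\mathbf 1_S\|_\nu\le r^{A\Lambda}\nu(S)^{1-1/r}.$$
On scalar functions, therefore,
$$\|\Pi\mathsf E\|_{\rm HS}^2=\sum_S\frac{\|\Pi\mathbf 1_S\|_\nu^2}{\nu(S)}\le r^{2A\Lambda}\sum_S\nu(S)^{1-2/r}\le r^{2A\Lambda}R^{2/r}\le e\,r^{2A\Lambda}.$$
On vector fields this quantity is multiplied by $d$. By Sudakov's inequality (F6), the family has log-cardinality at most $c\lambda d\,r^{2A\Lambda}$, which gives the claim. ∎

### B.2 Describing Scores Under a Known Measure

In Propositions 1 and 2, $\rho$ satisfies $\mathrm{LSI}(A)$ and $\mathbb E_\rho\|y\|^2\le Ad$. Constants may also depend on $A$. In all applications, $A$ depends only on $\beta$.

Run (2) for every $\mu\in\mathcal C(\eta)$, using the same $Y_{t_\star}\sim\rho$ and the same Brownian motion. Put $Z_t^\mu=b_t^\mu(Y_t^\mu)$. By Lemma 1(a), these processes are martingales as $t$ decreases, all in the same filtration. With $h=t_\star/m$, define the pseudometric
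$$D_\rho(\mu,\mu')=\max_{0\le i\le m}2^i\,\|Z^\mu_{ih}-Z^{\mu'}_{ih}\|_2.$$

The function $t\mapsto\|Z_t^\mu-Z_t^{\mu'}\|_2$ is nonincreasing. Since $Lh=1/m$, summing a geometric series in (2) gives
$$L\|Y_t^\mu-Y_t^{\mu'}\|_2\le\tfrac2m\,2^{-i}D_\rho(\mu,\mu')\qquad(t\ge ih).\tag{3}$$
Consequently, for all $t\in[0,t_\star]$,
$$\|(b_t^\mu-b_t^{\mu'})(Y_t^\mu)\|_2\le4\cdot2^{-mt/t_\star}D_\rho(\mu,\mu').\tag{4}$$

**Proposition 1.** The class $\mathcal C(\eta)$ can be split into moderately many cells of $D_\rho$-diameter at most $\sqrt{d/m}$. In particular, $\|b_{t_\star}^\mu-b_{t_\star}^{\mu'}\|_\rho\le\epsilon_m$ within each cell.

*Proof.* By Lemma 1(b), the class has diameter at most $C2^m\sqrt d$. It suffices to split any cell of diameter $r\ge\sqrt{d/m}$ into moderately many cells of diameter at most $r/2$, since $O(m)$ repetitions then finish the proof.

Fix $\bar\mu$ in the cell, and mark its objects with bars. For $\mu$ in the cell, define
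$$F_i^\mu=b_{ih}^\mu-\bar b_{ih},\qquad G_0^\mu=F_0^\mu,\qquad G_i^\mu=\bar P_{ih,(i-1)h}F_{i-1}^\mu\quad(i\ge1).$$
By (3), $F_i^\mu(\bar Y_{ih})$ differs from $Z_{ih}^\mu-\bar Z_{ih}$ by at most $\frac2m2^{-i}r$ in $L^2$. For $i\ge1$, apply this at index $i-1$ and condition on the process up to time $ih$. The martingale property then gives, for every $i$,
$$\|Z_{ih}^\mu-\bar Z_{ih}-G_i^\mu(\bar Y_{ih})\|_2\le\tfrac4m\,2^{-i}r.\tag{5}$$

Let $\nu_i$ be the law of $\bar Y_{ih}$. It satisfies $\mathrm{LSI}(C)$ by (F2). Put $\theta_i=2^{-i}r/4$. Then $\|F_i^\mu\|_{\nu_i}\le8\theta_i$, so $\|G_i^\mu\|_{\nu_i}\le16\theta_i$. Furthermore,
$$\|\nabla G_i^\mu\|_{\nu_i}^2\le Cm\,\theta_i^2.$$
For $i\ge1$ this is Lemma 1(d). For $i=0$ it follows from $\|\nabla G_0^\mu\|^2\le4L^2d\le4L^2mr^2$.

The maps $G_i^\mu/\theta_i$ thus satisfy Lemma 2 with $\lambda=Cm$ and $H=C2^m\sqrt m$. Apply that lemma for each $i$ and take the common refinement, which has moderately many cells. Within each new cell, $\|G_i^\mu-G_i^{\mu'}\|_{\nu_i}\le\theta_i$ for all $i$. By (5), its diameter is at most $r/4+8r/m\le r/2$. ∎

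### B.3 Describing Langevin Dynamics

From now on, write $b=b_{t_\star}$, $s=s_{t_\star}$ and $\pi=\mu_{t_\star}$. The law $\pi$ satisfies $\mathrm{LSI}(2)$. Let $S_\tau$ be the transition semigroup of
$$dX_\tau=b(X_\tau)\,d\tau+\sqrt2\,dB_\tau.\tag{6}$$

**Proposition 2.** Let $T$ depend only on $\beta$. The class $\mathcal C(\eta)$ can be split into moderately many cells with the following property. Each cell has an interpolated Euler process
$$d\hat X_\tau=\hat b_\tau\,d\tau+\sqrt2\,dB_\tau,\qquad\hat X_0\sim\rho,$$
such that $\|\hat b_\tau-b^\mu(\hat X_\tau)\|_2\le C\epsilon_m$ for all its members $\mu$ and all $\tau\le T$. The law of $\hat X_\tau$ satisfies $\mathrm{LSI}(C)$ and has second moment at most $Cd$.

*Proof.* Divide $[0,T]$ into $\lceil Tm4^m\rceil$ equal steps, with endpoints $\tau_j$. We refine the partition at each step.

Suppose a cell has its process up to time $\tau_j$. Split the cell by Proposition 1, using the law of $\hat X_{\tau_j}$. In each new cell choose a member $\bar\mu$, and use the drift $\hat b_\tau=b^{\bar\mu}(\hat X_{\tau_j})$ during the next step.

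All drift fields are $L$-Lipschitz. By (F2) and Lemma 1(b), every law encountered satisfies $\mathrm{LSI}(e^{2LT}(A+2T))$ and has second moment at most $Cd$. So Proposition 1 applies with uniform constants, and the total number of cells is moderate.

The drift error at $\tau_j$ is at most $\epsilon_m$. During a step, $\|\hat X_\tau-\hat X_{\tau_j}\|_2\le C\sqrt{d4^{-m}/m}=C\epsilon_m$. The claim follows because $b^\mu$ is Lipschitz. ∎

### B.4 Proof of Theorem 1

Here $b=s$, so $\pi$ is invariant for (6).

**Step 1: contraction.** Couple $X_0\sim\rho$ and $X_0'\sim\pi$ optimally. Run (6) from $X_0$, and put $X_\tau'=X_\tau+(1-\tau)(X_0'-X_0)$ for $\tau\le1$. Then $X_1'=X_1$. The drift of $X'$ differs from $b(X')$ by at most $(1+L)\|X_0'-X_0\|$. By (F4),
$$\mathrm{KL}(\rho S_1\|\pi)\le\tfrac14(1+L)^2W_2^2(\rho,\pi).$$
Entropy decay and Talagrand's inequality (F1) now give
$$W_2(\rho S_T,\pi)\le(1+L)e^{-(T-1)/2}\,W_2(\rho,\pi).$$
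Choose $T$ so that the factor on the right equals $1/8$.

**Step 2: restarting inside the class.** Take a cell whose laws $\pi$ have $W_2$-diameter at most $r$, and let $\rho$ be one of those laws. Split the cell by Proposition 2. By Step 1 and Grönwall's inequality, each member of a new cell satisfies
$$W_2(\pi,\mathrm{Law}(\hat X_T))\le r/8+C\epsilon_m.$$
The new cells therefore have diameter at most $r/4+C\epsilon_m$.

Repeat this operation in every cell. Each round starts from the law $\pi$ of a class member, so the constants do not grow. The initial diameter is at most $C\sqrt d$. After $O(m)$ rounds we have moderately many cells, each of diameter at most $C\epsilon_m$.

**Step 3: lower noise levels.** In each cell, again let $\rho$ be one of its laws $\pi$, and split by Proposition 1. Let $\mu,\mu'$ lie in the same final cell.

Started from $\pi$, the process (2) for $\mu$ has marginals $\mu_t$. Coupling it with $Y^\mu$ through the same Brownian motion gives $W_2(\mu_t,\mathrm{Law}(Y_t^\mu))\le C\epsilon_m$. The field $b_t^\mu-b_t^{\mu'}$ is $2L$-Lipschitz, so (4) yields
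$$\sqrt{\mathrm{FI}(\mu_t\|\mu_t')}\le4\cdot2^{-mt/t_\star}\sqrt{d/m}+C\epsilon_m\le Ce^{-mt}\sqrt{d/m}.$$
The last step uses $t\le t_\star\le1/2$. Take one member of each cell to form $\mathcal Q_m$. ∎

### B.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* By (F5),
$$\mathcal E(p,q):=\frac12\int_\delta^\infty w_t\,\mathrm{FI}(p_t\|q_t)\,dt=w_\delta\,\mathrm{KL}(p_\delta\|q_\delta)+\int_\delta^{t_\star}\mathrm{KL}(p_t\|q_t)\,dw_t.$$
Hence $\mathcal E$ is jointly convex, and for $t\ge\delta$,
$$w_t\,\mathrm{KL}(p_t\|q_t)\le\mathcal E(p,q)\le e^mW_2^2(p,q)/(2\delta).\tag{7}$$
The loss of $q$ at a sample $x$ is $\mathcal E([x],q)$, where $[x]$ is the point mass at $x$. By orthogonality of conditional expectation, its mean is $\mathcal E(p,q)$ plus a finite constant independent of $q$.

**Approximation.** Call a component *seen* if it supplies at least $d$ of the samples used to build $\mathcal H=\mathcal H(\mathcal Q_m)$. Those samples span its subspace almost surely. The expected total weight of unseen components is at most
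$$\sum_k\alpha_k^\star\,\mathbb E\frac{d}{1+\mathrm{Bin}(N,\alpha_k^\star)}\le\frac{Kd}{N}.$$

The class $\mathcal C$ is invariant under orthogonal maps, and $\mathcal E$ is unchanged by a common isometric embedding. By Theorem 1, each seen component has a candidate at $\mathcal E$-distance at most $Cd/m^2$. For the part $t\ge t_\star$ of the integral, we use $\mathrm{KL}\le\mathrm{FI}$ at level $t_\star$.

Rounding the weights moves at most $K/N$ of the mass. Apply joint convexity, and use (7) on the unmatched mass. This gives
$$\mathbb E\min_{q\in\mathcal H}\mathcal E(p,q)\le\frac{Cd}{m^2}+\frac{Ce^md}{\delta}\cdot\frac{Kd}{N}.$$

**Estimation.** We have $\log|\mathcal H|\le K\big((d+1)\log(N+1)+(2dm)^{Cm}\big)$. By (7), all losses at $x$ lie in $[0,Ce^m(d+\|x\|^2)/\delta]$. The samples in (1) are independent of $\mathcal H$, so (F7) gives
$$\mathbb E\,\mathcal E(p,\hat p)\le\frac{Cd}{m^2}+\frac{Ce^md}{\delta}\left(\frac{Kd}{N}+\sqrt{\frac{\log(2|\mathcal H|)}{N}}\right).$$
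For the stated $N$, the right side is at most $Cd/m^2$. The KL bound follows from (7). ∎

*Proof of Corollary 1.* Here $p,\hat p\in\mathcal C$. Write $J_t=\mathrm{FI}(p_t\|\hat p_t)$.

For $t\ge2\delta$, run both reverse processes from the same point with law $p_t$, using the same noise. By Grönwall's inequality, their $L^2$ distance at time $u<t$ is at most $e\int_u^t\sqrt{J_v}\,dv$. The martingale property gives
$$\sqrt{J_t}\le\sqrt{J_u}+eL\int_u^t\sqrt{J_v}\,dv.$$
Average over $u\in[t-\delta,t]$ and use Cauchy–Schwarz to obtain $J_t\le Cme^{-mt}\mathcal E(p,\hat p)$. This proves the first bound for $t\ge2\delta$. Lemma 1(a,b) gives $|\sqrt{J_t}-\sqrt{J_0}|\le C\sqrt{dt}$, which extends it to $t\le2\delta$.

By (F5) and lower semicontinuity, $\mathrm{KL}(p\|\hat p)\le J_{t_\star}+\frac12\int_0^{t_\star}J_t\,dt$. Coupling the reverse processes from $t_\star$ and using (F1) gives
$$W_2(p,\hat p)\le C\Big(\sqrt{J_{t_\star}}+\int_0^{t_\star}\sqrt{J_t}\,dt\Big).$$
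The other two bounds follow by integrating the first, using Minkowski's inequality for $W_2$. ∎

### B.6 Decomposition into Log-Sobolev Measures

When $\eta>0$, the dynamics (6) is reliable only on the typical set of $\pi$. Restarting from a nearby class member could leave that set. We reset the log-Sobolev constant by conditioning instead.

**Lemma 3.** Let $\pi$ have a smooth positive density and satisfy $\mathrm{LSI}(A)$. Every $\rho$ with $\mathrm{FI}(\rho\|\pi)<\infty$ is a mixture $\int\nu\,\Gamma(d\nu)$ of laws satisfying $\mathrm{LSI}(2A)$, with
$$\int\mathrm{KL}(\nu\|\pi)\,\Gamma(d\nu)\le A\,\mathrm{FI}(\rho\|\pi).$$

*Proof.* For $u\in H^1(\pi)$, define
$$\mathcal W(u)=4A\|\nabla u\|_\pi^2-\mathrm{Ent}_\pi(u^2)\ \ge\ 2A\|\nabla u\|_\pi^2\ \ge\ \mathrm{Ent}_\pi(u^2).$$
This functional is homogeneous of degree two. For a law $\nu=u^2\pi$, write $\mathcal W(\nu)=\mathcal W(u)=A\,\mathrm{FI}(\nu\|\pi)-\mathrm{KL}(\nu\|\pi)$. Set $\mathcal W=\infty$ on all other laws. If $\chi_1^2+\chi_2^2=1$, direct expansion gives
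$$\mathcal W(\chi_1u)+\mathcal W(\chi_2u)-\mathcal W(u)=\sum_{i=1}^2\big(4A\|\nabla\chi_i\|_\nu^2-\mathrm{Ent}_\nu(\chi_i^2)\big).\tag{8}$$

**Lower semicontinuity.** Suppose $u_j^2\pi\to\nu$ weakly, with $u_j\ge0$ and $\mathcal W(u_j)$ bounded. A subsequence converges weakly in $H^1(\pi)$. By Rellich's theorem it also converges in $L^q_{\rm loc}$ for some $q>2$, and its limit $u$ satisfies $\nu=u^2\pi$.

Choose $\chi_1$ compactly supported and equal to $1$ on the ball of radius $R$, with $\|\nabla\chi_i\|\le c/R$. By (8), $\mathcal W(u_j)\ge\mathcal W(\chi_1u_j)-cA/R^2$. The entropy of $(\chi_1u_j)^2$ converges, and the gradient term is lower semicontinuous. Hence $\liminf\mathcal W(u_j)\ge\mathcal W(\chi_1u)-cA/R^2$. Letting $R\to\infty$ shows that $\mathcal W$ is weakly lower semicontinuous on laws.

**Minimization.** The mixing measures with barycenter $\rho$ form a tight, closed set. So some $\Gamma$ among them minimizes $\int\mathcal W\,d\Gamma$. Comparison with the point mass at $\rho$ gives the stated KL bound.

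Fix $g\in C_c^\infty+\mathbb R$ and a small $\theta>0$. Take $\chi_1=\sqrt\theta\,g$ and $\chi_2=\sqrt{1-\theta g^2}$. Then (8) is nonnegative for $\Gamma$-almost every $\nu$. Otherwise we could split the offending laws into $\chi_1^2\nu$ and $\chi_2^2\nu$, normalize the pieces, and lower the objective.

Divide by $\theta$ and let $\theta\to0$ along a sequence. The terms with $i=2$ are $O(\theta^2)$, so $\mathrm{Ent}_\nu(g^2)\le4A\|\nabla g\|_\nu^2$. Applying this to a countable dense set of $g$ proves $\mathrm{LSI}(2A)$. ∎

### B.7 Proof of Theorem 3

**Step 1: a measure of atypicality.** For each $\mu\in\mathcal C(\eta)$, define
$$\psi(\nu)=\int_0^\infty e^{-\tau}\,\mathbb E_{\nu S_\tau}\min\{1,\|b-s\|^2\}\,d\tau.$$
This functional is linear in $\nu$ and $1$-Lipschitz in total variation. It also satisfies $\psi(\nu S_\tau)\le e^\tau\psi(\nu)$.

Compare (6) with the stationary diffusion that has drift $s$. By (F4) and Lemma 1(c), $\mathrm{TV}(\pi S_\tau,\pi)\le\eta\sqrt\tau$. Therefore $\psi(\pi)\le c\eta$.

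**Step 2: initialization.** Take any finite family in $\mathcal C(\eta)$ whose laws $\pi$ are pairwise more than $\varepsilon$ apart in total variation. We show that its size is moderate by repeatedly passing to subfamilies. At stage $j$ there will be one law $\rho$, satisfying $\mathrm{LSI}(4)$, such that all remaining members obey
$$\mathrm{KL}(\rho\|\pi)\le\kappa_j\le\kappa_0,\qquad\psi(\rho)\le\psi_j.\tag{9}$$

Recall that $\pi=\int\mathcal N(x,t_\star I)\,\mu(dx)$. By Markov's inequality, each member has a point $x$ with $\|x\|\le C\sqrt d$ and $\psi(\mathcal N(x,t_\star I))\le c\eta$. Round $x$ to an $\epsilon_m$-net of this ball, which has moderate size. Keep the members that choose the most popular net point, and let $\rho$ be the corresponding Gaussian. By (F5), (9) holds with $\kappa_0=Cd$ and $\psi_0=C(\eta+\epsilon_m)$.

**Step 3: one round.** By (9) and Talagrand's inequality, $\rho$ has second moment at most $Cd$, uniformly in $j$. Choose $T$ with $48e^{-(T-1)/2}=1/4$. Apply Proposition 2, keep the largest cell, and let $\rho_\tau$ be the law of $\hat X_\tau$.

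By (F4), $\mathrm{TV}(\rho_\tau,\rho S_\tau)\le C\epsilon_m$. Thus $\psi(\rho_\tau)\le C(\psi_j+\epsilon_m)$, and the same bound holds for $\int_0^T\mathbb E_{\rho_\tau}\min\{1,v\}\,d\tau$, where $v=\|b-s\|^2$.

We have $v\le\sqrt{\min\{1,v\}}\,(1+v)$. Lemma 1(b) and (F1) give $\mathbb E_{\rho_\tau}(1+v)^2\le Cd^2$. By Cauchy–Schwarz,
$$\int_0^T\|\hat b_\tau-s(\hat X_\tau)\|_2^2\,d\tau\le\zeta_j:=Cd\sqrt{\psi_j+\epsilon_m}.$$

The Fokker–Planck equation for the Euler process gives, as in [VW19],
$$\begin{aligned}\frac{d}{d\tau}\mathrm{KL}(\rho_\tau\|\pi)&=-\mathrm{FI}(\rho_\tau\|\pi)+\mathbb E\Big\langle\nabla\log\frac{\rho_\tau}{\pi}(\hat X_\tau),\,\hat b_\tau-s(\hat X_\tau)\Big\rangle\\&\le-\tfrac12\mathrm{FI}(\rho_\tau\|\pi)+\tfrac12\|\hat b_\tau-s(\hat X_\tau)\|_2^2.\end{aligned}$$
Use $\mathrm{KL}\le\mathrm{FI}$ on $[0,T-1]$, and then integrate over $[T-1,T]$. We obtain
$$\int_{T-1}^T\mathrm{FI}(\rho_\tau\|\pi)\,d\tau\le a/2,\qquad a:=4e^{-(T-1)/2}\kappa_j+4\zeta_j.$$
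By Markov's inequality and averaging over members, some $\tau$ has $\mathrm{FI}(\rho_\tau\|\pi)\le a$ for at least half of them. Keep these members.

Apply Lemma 3 to $\rho_\tau$ and one retained law $\bar\pi$, with $A=2$. For every $\pi$, the chain rule gives
$$\int\mathrm{KL}(\nu\|\pi)\,d\Gamma=\int\mathrm{KL}(\nu\|\rho_\tau)\,d\Gamma+\mathrm{KL}(\rho_\tau\|\pi).$$
Taking $\pi=\bar\pi$ bounds the first term on the right by $2a$. Hence the left side is at most $3a$ for every retained member. Also, $\int\psi(\nu)\,d\Gamma=\psi(\rho_\tau)$.

By Markov's inequality and averaging again, some piece $\nu$ satisfies $\mathrm{KL}(\nu\|\pi)\le12a$ and $\psi(\nu)\le4\psi(\rho_\tau)$ for at least half of the members. Keep them, and take $\nu$ as the next $\rho$. It satisfies $\mathrm{LSI}(4)$, and the new bounds are
$$\kappa_{j+1}=\kappa_j/4+48\zeta_j,\qquad\psi_{j+1}=C(\psi_j+\epsilon_m).$$

**Step 4: counting.** Run $J=\lceil\log_4(4\kappa_0/\varepsilon^2)\rceil$ rounds. Then $\psi_j\le(d/\varepsilon)^{C}(\eta+\epsilon_m)$ for $j\le J$. If the constants in the theorem's hypotheses are large enough, $64\zeta_j\le\varepsilon^2/4$ in every round. Thus $\kappa_j\le\kappa_0$ throughout, and $\kappa_J\le\varepsilon^2/2$.

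By Pinsker's inequality, all remaining laws $\pi$ are within $\varepsilon/2$ of the same $\rho$. So only one member remains. Each round lost a moderate factor, and $J\le m$, so the original family has moderate size. A maximal such family splits $\mathcal C(\eta)$ into moderately many cells of total variation diameter at most $2\varepsilon$ at level $t_\star$.

**Step 5: lower noise levels.** In each cell, let $\rho$ be one of its laws $\pi$, and split by Proposition 1. By (F4) and Lemma 1(c), each member satisfies
$$\mathrm{TV}(\mu_t,\mathrm{Law}(Y_t^\mu))\le2\varepsilon+\eta.$$
For two members of a final cell, (F4) and (4) give
$$\mathrm{KL}\big(\mathrm{Law}(Y_t^\mu)\,\|\,\mathrm{Law}(Y_t^{\mu'})\big)\le\frac{Cd}{m}\int_t^{t_\star}e^{-2mu}\,du\le\frac{Cd}{m^2}e^{-2mt}.$$
Pinsker's inequality and the triangle inequality prove (i).

For (ii), the approximation argument of Appendix B.5 gives $\mathbb E\min_{q\in\mathcal H}\mathrm{TV}(p_t,q_t)\le C\Delta_t+2Kd/N$. Add noise of variance $t$ to the remaining samples and apply minimum-distance selection (F7). Since $1/\varepsilon\le e^m$, the stated $N$ makes all other terms at most $\varepsilon$. ∎

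### B.8 Proof of Corollary 2

Write $f(x)=\mathrm{dist}(x,M)$. The function $f^2/2-\|x\|^2/2$ is concave, so $\Delta(f^2/2)\le d$ as a distribution. Integration by parts gives $\mathbb E_\mu f^2\le\sigma^2d$. By concentration (F1),
$$\mu(f>2\sigma\sqrt d)\le e^{-\sigma^2d/2}.$$

On $\{f\le4\sigma\sqrt d\}$, the nearest-point projection onto $M$ is $2$-Lipschitz [Fed59, Theorem 4.8]. Hence $\nabla(f^2/2)$ is $3$-Lipschitz there. Fix a smooth $\phi$ with $\phi(a)=a$ for $a\le2$ and $\phi$ constant for $a\ge7$. Set
$$V=d\,\phi\big(f^2/(2\sigma^2d)\big).$$
Then $\nabla V$ is globally $c/\sigma^2$-Lipschitz. The field $\nabla\log\mu+\nabla V$ vanishes where $f\le2\sigma\sqrt d$, and has norm at most $cf/\sigma^2$ elsewhere.

By Cauchy–Schwarz and an arbitrarily small mollification of $V$, we get $\mu\in\mathcal C(\eta)$ with $\beta=c/\sigma^2$ and $\eta\le C\sqrt d\,e^{-\sigma^2d/8}$. Apply Theorem 3 with $m\asymp\sqrt d$ at $t=0$, or with $m\asymp\log d$ at level $\min\{t,t_\star\}$. Further noise cannot increase total variation. ∎

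## C Auxiliary Results

**(F1)** [BGL14, OV00] Suppose $\mu$ satisfies $\mathrm{LSI}(A)$ on $\mathbb R^d$. Then:

- Its Poincaré constant is at most $A$, and $\mathbb E\|x-\mathbb Ex\|^4\le cA^2d^2$.
- Every $1$-Lipschitz $f$ satisfies $\mu(f>\mathbb Ef+r)\le e^{-r^2/2A}$.
- Talagrand's inequality holds: $W_2^2(\nu,\mu)\le2A\,\mathrm{KL}(\nu\|\mu)$.
- Along its Langevin dynamics, $\mathrm{KL}(\cdot\|\mu)$ decays at least as fast as $e^{-2\tau/A}$.

If $0\prec aI\preceq-\nabla^2\log\mu\preceq a'I$, then $\mu$ satisfies $\mathrm{LSI}(1/a)$, and its covariance lies between $I/a'$ and $I/a$.

**(F2)** [BGL14] An $H$-Lipschitz map multiplies the log-Sobolev constant by at most $H^2$. The constants add under convolution, and the inequality passes to weak limits. Consider an Euler scheme with $L$-Lipschitz drifts and noise $\sqrt\kappa\,dB$, started from an $\mathrm{LSI}(A)$ law. By these rules, its law at time $T$ satisfies $\mathrm{LSI}(e^{2LT}(A+\kappa T))$. The same holds for the limiting diffusion.

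**(F3)** (Gross's theorem, in dual form [BGL14].) Let $\nu$ have a smooth positive density, satisfy $\mathrm{LSI}(A)$, and have Langevin generator $\mathcal L$. For $r=1+e^{2s/A}$, the operator $e^{s\mathcal L}$ is a contraction from $L^{r/(r-1)}(\nu)$ to $L^2(\nu)$.

**(F4)** (Girsanov.) Let $dX=a_\tau\,d\tau+\sqrt\kappa\,dB$. Let $X'$ have the same initial law and noise strength, and a locally Lipschitz drift $b_\tau$ of linear growth. Their path laws satisfy
$$\mathrm{KL}(X\|X')\le\frac1{2\kappa}\int\|a_\tau-b_\tau(X_\tau)\|_2^2\,d\tau.$$

**(F5)** For laws with finite second moments and $u>0$,
$$\mathrm{KL}(p_u\|q_u)=\frac12\int_u^\infty\mathrm{FI}(p_t\|q_t)\,dt\le\frac{W_2^2(p,q)}{2u}.$$
The identity is from [Ver10]. The inequality follows from convexity of KL.

**(F6)** (Sudakov [Ver18].) Let $\mathsf T$ be a finite-rank operator between Hilbert spaces. A $\theta$-separated subset of the image of a ball of radius $R$ has log-cardinality at most $cR^2\|\mathsf T\|_{\rm HS}^2/\theta^2$.

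**(F7)** [DL01] For $M$ functions bounded in absolute value by $F$, the expected largest deviation of their empirical means over $N$ samples is at most $c\sqrt{\mathbb EF^2\,\log(2M)/N}$. Among $M$ candidate laws, the minimum-distance estimator has expected total variation error at most three times the best candidate's error, plus $c\sqrt{\log(2M)/N}$.
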